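# Learning the optimal lost-sales policy: Polylogarithmic regret in polynomial time for every lead time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inventory control with lost sales, a lead time of $L$ periods, and an unknown demand distribution that is observed only through sales. Known learning algorithms for this problem have regret of order $\sqrt T$, and most are compared with a heuristic such as the best base-stock policy. We compare with the optimal policy itself, whose state is continuous and $L$-dimensional.

For demand with a positive density and exponential tails, we give an algorithm with regret $O(L+\log^{11}T)$ and running time polynomial in $T$. Neither the constant in the regret nor the degree of the polynomial depends on $L$. We also prove a lower bound of $\Omega(L+\log T)$ for every $L\ge1$. When the distribution is known, the method is a fully polynomial approximation scheme for arbitrary lead times, with the cost rates and density bounds held fixed. The proofs rest on two properties of the optimal policy that hold uniformly in $L$: cost grows quadratically around it, and its dependence on the planning horizon decays exponentially.

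## 1. Introduction

The lost-sales model with a positive lead time is a standard example of the curse of dimensionality in operations management. A manager orders a product in each period, the order arrives $L$ periods later, and demand that finds the shelf empty is lost. Since Karlin and Scarf [14] it has been known that the optimal order depends on the whole pipeline of outstanding orders. Dynamic programming therefore takes time exponential in $L$, even when the demand distribution is known.

When the distribution must be learned from sales, the usual response is to replace the optimal policy by a simpler benchmark. Agrawal and Jia [2] used the convexity of the average cost of base-stock policies to obtain regret $\tilde O(L\sqrt T)$ against the best such policy. Their work showed that convexity can remove the size of the state space from a regret bound. However, base-stock policies are in general suboptimal, so an algorithm that converges to one loses a constant amount in every period against the optimal policy. This leaves two questions. How quickly can the optimal policy be learned from censored data? And can it be done in polynomial time?

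We show that, for regular demand, learning the optimal policy costs $O(L)$ plus a polylogarithmic term, and that polynomial time suffices.

The main idea is to use convexity in the space of all ordering policies. An extra unit of stock waits on the shelf until the next stockout, when it saves a sale. A policy is optimal if these two effects balance in conditional expectation whenever it orders, and an extra unit is unprofitable whenever it does not. We prove that the regret of a policy is bounded by the sum of the *squared* errors in these conditions. The errors depend on the demand distribution only up to the stock levels the policy actually holds, which is the part that sales reveal. The same curvature shows that a planning horizon of $O(\log T)$ orders is enough, and such a horizon can be searched in polynomial time by simulation.

**Organization.** The rest of this section gives the model, the results, and a comparison with earlier work. Section 2 proves the structural properties of optimal policies. Section 3 describes the algorithm, Section 4 bounds its regret, and Section 5 concludes. The appendices contain the remaining proofs.

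### 1.1 Problem formulation

There are periods $t=1,\dots,T$ and a known lead time $1\le L<T$. We index orders by their delivery date, so the order placed in period $t$ is $q_{t+L}\ge0$. The state at the start of period $t$ is
$$x_t=(I_{t-1},q_t,\dots,q_{t+L-1}),$$
where $I_{t-1}$ is the stock left from the previous period. The system starts empty, with $x_1=0$.

The stock on hand in period $t$ is $y_t=I_{t-1}+q_t$. After the order is placed, a demand $D_t$ is drawn from a distribution $F$, independently of the past. The leftover stock is $I_t=(y_t-D_t)^+$, and the cost of the period is
$$hI_t+p(D_t-y_t)^+,$$
where $h,p>0$ are known. We say there is a *stockout* if $D_t>y_t$. The manager does not know $F$ and observes only the sales $\min(y_t,D_t)$.

**Regret against the optimal policy.** Let $\mathrm{OPT}_T$ be the least expected $T$-period cost among all nonanticipating policies that know $F$. These policies may also observe lost demand. We define
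$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big[hI_t+p(D_t-y_t)^+\big]-\mathrm{OPT}_T .$$
We write $\lambda^*$ for the optimal long-run average cost.

### 1.2 Main results

**Definition 1.** Given $m>0$ and $M\ge1$, put $\beta=h/(h+p)$ and $b=16M/\beta^2$. The class $\mathcal D=\mathcal D(m,M)$ consists of the distributions on $[0,\infty)$ with a density $f$ such that
$$f(x)\le Me^{-x}\ \text{ for } x\ge0,\qquad f(x)\ge m\ \text{ for } 0\le x\le 3b .$$

After a change of units, every continuous positive density on $[0,\infty)$ that decays exponentially lies in such a class. Examples are exponential distributions, their finite mixtures, and normal distributions conditioned to be positive. Every $G\in\mathcal D$ has mean $\mu_G\in[1/(2M),M]$.

Throughout, $C$ and $c$ denote positive constants that depend only on $h,p,m,M$. They may change from line to line, and they never depend on $L$ or $T$. Running times count elementary operations on real numbers and random draws.

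**Theorem 1.** *Algorithm 1, given $h,p,m,M,L,T$, runs in time $T^{C}$. For every $F\in\mathcal D$ and every lead time $L\geq 1$, it satisfies*
$$\mathrm{Regret}(T)\le C\,(L+\log^{11}T).$$

Only the power of the logarithm can be improved.

**Theorem 2.** *Let $L\ge1$ and $T\ge2L$. Every learning algorithm has*
$$\mathrm{Regret}(T)\ge c\,(L+\log T)$$
*for some exponential demand distribution with mean in $[1/2,1]$. Here $c$ depends only on $h$ and $p$.*

The planning part of the algorithm also gives a result for the classical problem.

**Theorem 3.** *Suppose $F\in\mathcal D$ can be sampled, and let $0<\varepsilon\le 1/2$. There is a randomized policy, computable in time $(T/\varepsilon)^C$, whose expected cost is at most $\mathrm{OPT}_T+\varepsilon$. There is also one that uses time $(L/\varepsilon)^C$ per period and has long-run average cost at most $(1+\varepsilon)\lambda^*$.*

**Remark 1.** Appendix C shows that $\mathrm{OPT}_T\le T\lambda^*+CL$. Theorem 1 therefore also holds with benchmark $T\lambda^*$, and hence with the base-stock benchmark of [2].

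**Remark 2.** The results concern rates. The constants, including the exponent in the running time, are very large, and we do not claim polynomial dependence on $p/h$, $M$ or $1/m$. Definition 1 excludes atoms and densities that vanish on part of $[0,3b]$. Some restriction is to be expected, since for unrestricted demand there is an $\Omega(\sqrt T)$ lower bound even against base-stock policies [23].

### 1.3 Comparison to related work

Against the best base-stock policy, Huh et al. [12] obtained regret of order $T^{2/3}$. Zhang, Chao and Shi [23] improved this to $\sqrt T$, with a constant exponential in $L$, and Agrawal and Jia [2] made the dependence on $L$ linear. Later work treats capped base-stock policies [16] and nonstationary demand [3].

Two earlier results use the optimal policy as the benchmark. Chen, Jiang, Zhang and Zhou [7] obtain regret $\tilde O(L+\sqrt T)$ when $L=\Omega(\log T)$, by learning the best constant order. Their model also allows uncertain supply. Wan et al. [21] give square-root regret bounds for an episodic model with finitely supported demand, which grow with the size of the support. Logarithmic regret is known in newsvendor problems, where there is no lead time [5, 13]. We know of no earlier polylogarithmic bound against the optimal policy for continuous demand and a positive lead time.

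For known demand, Levi, Janakiraman and Nagarajan [15] give a 2-approximation, and Chen, Dawande and Janakiraman [8] give an approximation scheme for fixed $L$. Constant orders are asymptotically optimal as $L$ grows [10], with an exponentially small gap [22]. Using constant orders for large $L$ and a discretized dynamic program otherwise takes time $\varepsilon^{-O(\log(1/\varepsilon))}$ for continuous demand. Theorem 3 makes this polynomial on $\mathcal D$.

Several tools come from elsewhere. Lemma 4 is the structural result of Morton [18] and Zipkin [24], for which we include a short proof. Quadratic loss from certainty equivalence is familiar in linear-quadratic control [17], and exponential decay of sensitivity is familiar in smooth optimal control [11, 20]. Our planner uses multilevel Monte Carlo [9], which has been applied to Bellman equations with finitely many actions [4] and to nested expectations [19]. Its line search uses the three-point test of [1], as in [2]. A one-dimensional search without logarithmic loss, for sub-Gaussian noise, is given in [6].

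## 2. Marginal costs and some key technical results

In this section a *problem* consists of a demand law $G\in\mathcal D$, a starting period $t$, a starting state, and a last period $n$. Orders that would arrive after $n$ are zero. We write $J(q)$ for the expected cost of a policy $q$. Sums over $s$ run over $t+L\le s\le n$ unless stated otherwise.

Let $\mathcal F_s$ be generated by the demands through period $s$ and all internal randomness. Put $\mathcal H_s=\mathcal F_{s-L-1}$. A policy is a sequence of $\mathcal H_s$-measurable orders $q_s\ge0$.

Since $(D_s-y_s)^+=D_s-q_s+I_s-I_{s-1}$, the total cost equals
$$h\sum_s I_s+pI_n-p\sum_s q_s \tag{1}$$
plus terms that do not depend on the orders.

**Definition 2 (Marginal cost).** Let $\chi_s=\mathbf 1\{D_s\le y_s\}$, and define
$$A_{n+1}=p,\qquad A_s=\chi_s(h+A_{s+1}),\qquad g_s=\mathbb E[A_s\mid\mathcal H_s]-p .$$

Ties $D_v=y_v$ have probability zero. In their absence, $A_s-p$ is the derivative of (1) with respect to $q_s$, with all other orders held fixed.

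We often compare two systems $q$ and $q'$ that face the same demands. We then write
$$\Delta_s=q'_s-q_s,\quad e_s=y'_s-y_s,\quad \delta_s=I'_s-I_s,\quad \alpha_s=A'_s-A_s,\quad \psi_s=\delta_s-\chi_se_s .$$
Convexity of $y\mapsto(y-D_s)^+$ gives $\psi_s\ge0$. Multiplying $\delta_s=\chi_s(\delta_{s-1}+\Delta_s)+\psi_s$ by $h+A_{s+1}$ gives
$$h\delta_s+A_{s+1}\delta_s-A_s\delta_{s-1}\ \ge\ A_s\Delta_s+h\psi_s . \tag{2}$$
For two policies in the same problem, we sum (2) and use (1) to obtain
$$J(q')-J(q)\ \ge\ \sum_s\mathbb E[g_s\Delta_s+h\psi_s]. \tag{3}$$

**Lemma 1 (Optimality conditions).** *There is an optimal Markov policy $\pi^{G,n}$ with orders in $[0,b)$. From every starting state it satisfies $g_s\ge0$, $g_sq_s=0$, and*
$$g_s\le h/2\quad\Longrightarrow\quad \mathbb P(y_s<b\mid\mathcal H_s)\ge 3\beta/8. \tag{4}$$

*Proof.* We first prove (4) for any policy. Let $k=\lceil1/\beta\rceil\le2/\beta$. By Markov's inequality, $D_s+\dots+D_{s+k-1}$ exceeds $b$ with probability at most $\beta/8$. If it does not, and $y_s\ge b$, then none of these $k$ periods has a stockout. In that case $A_s\ge\min(hk,h+p)=h+p$. Hence
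$$g_s\ge h-(h+p)\big(\mathbb P(y_s<b\mid\mathcal H_s)+\beta/8\big),$$
which gives (4).

Dynamic programming gives a Markov policy that is optimal from every state among policies with orders in $[0,b]$. Vary its first order, keeping later orders fixed as functions of the demands. This shows that $g_s\le0$ if $q_s>0$, and $g_s\ge0$ if $q_s<b$. By the Markov property the same holds for every order.

If $q_s=b$, then $g_s\le0$ and $y_s\ge b$, contradicting (4). Thus $q_s<b$, $g_s\ge0$ and $g_sq_s=0$. Finally, $g_s\Delta_s=g_sq'_s\ge0$ for any policy $q'$. So (3) shows that the policy is optimal without the restriction on orders. ∎

We write $\pi_t^{G,n}(x)$ for the order this policy places in period $t$ and state $x$. We write $\gamma_t^{G,n}(x)$ for its marginal cost $g_{t+L}$. The superscript $n$ is omitted when $n=T$.

### 2.1 Curvature and a verification lemma

**Lemma 2 (Curvature).** *Let $q$ be the policy of Lemma 1 and let $q'$ be any policy in the same problem. Let $w_s\in[0,1]$ be $\mathcal H_s$-measurable and nonincreasing in $s$. Then*
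$$\sum_s\mathbb E\big[w_s(g_s\Delta_s+h\psi_s)\big]\ge c\sum_s\mathbb E\big[w_s(\Delta_s^2\wedge b^2)\big].$$
*In particular, the optimal policy is unique, and*
$$J(q')-J(q)\ge c\sum_s\mathbb E[\Delta_s^2\wedge b^2]. \tag{5}$$

*Proof.* We always have $g_s\Delta_s\ge0$. If $g_s>h/2$, then $q_s=0$, so $\Delta_s\ge0$ and $g_s\Delta_s\ge\frac h{2b}(\Delta_s^2\wedge b^2)$.

It remains to treat the event $g_s\le h/2$. The lower bound on the density gives
$$\bar\psi_s:=\mathbb E[\psi_s\mid\mathcal F_{s-1}]=\int_{y_s}^{y'_s}\big(G(z)-G(y_s)\big)\,dz\ \ge\ \frac m2(e_s^2\wedge b^2)\,\mathbf 1\{y_s\le2b\}.$$
Let $E_s=\{y_s\le b,\ y_{s-1}\le2b\}$. This event contains $\{y_s\le b,\ D_{s-1}\le b\}$, and $D_{s-1}$ is independent of $\mathcal H_s$ because $L\ge1$. So (4) gives $\mathbb P(E_s\mid\mathcal H_s)\ge\beta/4$ whenever $g_s\le h/2$.

Since $|\Delta_s|\le|e_s|+|e_{s-1}|$, on $E_s$ we have $\Delta_s^2\wedge b^2\le\frac4m(\bar\psi_s+\bar\psi_{s-1})$. The variables $w_s,g_s,\Delta_s$ are $\mathcal H_s$-measurable, and $w_s\le w_{s-1}$. Therefore
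$$\mathbb E\big[w_s(\Delta_s^2\wedge b^2)\mathbf 1\{g_s\le h/2\}\big]\le\frac{16}{m\beta}\,\mathbb E[w_s\psi_s+w_{s-1}\psi_{s-1}].$$
For the first order the last term vanishes, since $e_{s-1}=0$. Summing over $s$ proves the first claim. Taking $w_s=1$ and using (3) gives (5). ∎

The next lemma turns first-order errors into second-order regret.

**Lemma 3 (Verification).** *Let $q$ be optimal, and let $q'$ be a policy in the same problem with orders in $[0,b]$. Let $\tilde g_s\ge0$ be random variables with $\tilde g_sq'_s=0$. Then*
$$J(q')-J(q)+\sum_s\mathbb E\Delta_s^2\ \le\ C\sum_s\mathbb E(g'_s-\tilde g_s)^2 .$$

*Proof.* Put $X=\sum_s\mathbb E\Delta_s^2$ and $Y=\sum_s\mathbb E(g'_s-\tilde g_s)^2$. Note that $\tilde g_s\Delta_s=-\tilde g_sq_s\le0$. Using (5), and then (3) with the two policies exchanged,
$$cX\le J(q')-J(q)\le\sum_s\mathbb E[g'_s\Delta_s]\le\sum_s\mathbb E[(g'_s-\tilde g_s)\Delta_s]\le\sqrt{XY}.$$
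Thus $X\le CY$, and the bound on the cost follows. ∎

**Lemma 4 (Monotonicity [18, 24]).**

1. *The order $\pi_t^{G,n}(x)$ is nonincreasing in each component of $x$.*
2. *Suppose two systems have the same state in period $u$. Suppose their demands in that period differ by at most $\theta$, as do the orders they place. If they then follow $\pi^{G,n}$ with common demands, then $|e_v|\le2\theta$ for all $v>u$.*

*Proof.* Let $Q_v$ and $S_v$ be cumulative deliveries and sales, normalized so that $y_v=Q_v-S_{v-1}$. Describe the state by $\mathbf z_t=(S_{t-1},Q_t,\dots,Q_{t+L-1})$.

Treat sales as adapted decisions, and minimize $\mathbb E[h\sum_v(Q_v-S_v)-pS_n]$ subject to
$$0\le Q_v-Q_{v-1}\le b\ \ (v\ge t+L),\qquad 0\le S_v-S_{v-1}\le D_v,\qquad S_v\le Q_v .$$
For given $Q$, the true sales are the pointwise largest feasible $S$. So this problem is equivalent to the original one.

Take optimal solutions from two states $\mathbf z_t\le\mathbf z'_t$. Their pointwise minimum is feasible from $\mathbf z_t$, and their maximum is feasible from $\mathbf z'_t$. The sum of the two objectives is unchanged, so both are optimal. Uniqueness gives $Q_{t+L}\le Q'_{t+L}$.

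Raising one component of $x$ amounts to lowering some coordinates of $\mathbf z_t$ while keeping the last one fixed. This proves part 1.

For each demand, the map $\mathbf z_t\mapsto\mathbf z_{t+1}$ is monotone and commutes with adding a constant to all coordinates. It is therefore nonexpansive in the maximum norm. In part 2 the vectors $\mathbf z_{u+1}$ differ by at most $\theta$, and the claim follows. ∎

### 2.2 Resets

A stockout erases the difference between the stocks of two systems. We need stockouts to occur at a rate that does not deteriorate with $L$, even for policies computed from a slightly wrong distribution.

Fix $F\in\mathcal D$ and let
$$\mathcal N=\{G\in\mathcal D:\ |\mu_G-\mu_F|\le\varepsilon_0\},$$
where $\varepsilon_0$ is a constant chosen in Appendix A.

**Definition 3.** An order $q_{t+L}$ is *cautious* if it is zero, or if for some $G\in\mathcal N$ the event $y_{t+L}\le b$ has probability at least $\beta/4$, given the current state and this order, under demand law $G$. A state is cautious if it can be reached from the empty state by cautious orders under some sequence of demands. A system is cautious if it starts in a cautious state and places only cautious orders.

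Cautious orders are at most $b$. By Lemma 1, any order that is at most $\pi_t^{G,n}(x_t)$, for some $G\in\mathcal N$ and some $n$, is cautious.

**Lemma 5 (Resets).** *There is a constant $\nu>0$ with the following property. Fix a period $t_0$ and a level $w\ge0$, and let the demands after $t_0$ be i.i.d. with a law in $\mathcal N$. There are a process $W_t\ge0$ with $W_{t_0}=w$ and a random set of periods, called resets, both adapted to these demands, such that:*

1. *Every cautious system with $I_{t_0}\le w$ satisfies $I_t\le W_t+C$ and has a stockout at every reset. Also, $W_t=0$ at every reset.*
2. *For $t_0\le t\le s$, we have $\mathbb E[e^{\nu W_s}\mid\mathcal F_t]\le Ce^{\nu W_t}$.*
3. *Let $R(s,v]$ be the number of resets in $(s,v]$. For each $\eta>0$ there are constants $C_\eta,c_\eta>0$ such that, for $t_0\le t\le s\le v$,*
$$\mathbb E[e^{-\eta R(s,v]}\mid\mathcal F_t]\le C_\eta e^{\nu W_t-c_\eta(v-s)} .$$

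The proof is in Appendix A. Let $N_{s,v}$ be the indicator that there is no reset in periods $s,\dots,v-1$. Taking $\eta=1$ gives
$$\mathbb E[N_{s,v}\mid\mathcal F_t]\le\min\{1,\ Ce^{\nu W_t-c(v-s)}\},\qquad t<s\le v. \tag{6}$$
In a cautious system, $A_s\le p+h\sum_{v>s}N_{s,v}$. Starting $W$ at $I_t$ therefore gives, for $s>t$,
$$\mathbb E[e^{\nu y_s}\mid\mathcal F_t]\le Ce^{\nu I_t},\qquad \mathbb E[A_s^2\mid\mathcal F_t]\le C(1+I_t)^2. \tag{7}$$

**Lemma 6.** *In the setting of Lemma 5, consider two cautious systems with $I_{t_0},I'_{t_0}\le w$, whose last periods are at least $n$. For $t_0<s\le n+1$,*
$$\mathbb E\big[|\alpha_s|\ \big|\ \mathcal F_{s-1}\big]\le\mathbb E\Big[C\sum_{v=s}^nN_{s,v}|e_v|+N_{s,n+1}|\alpha_{n+1}|\ \Big|\ \mathcal F_{s-1}\Big].$$

*Proof.* If both systems have a stockout in period $v$, then $\alpha_v=0$. If neither does, then $\alpha_v=\alpha_{v+1}$ and $v$ is not a reset.

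Otherwise $|\alpha_v|=h+A^\circ_{v+1}$, where $\circ$ denotes the system without a stockout. That system has leftover stock at most $|e_v|$, so (7) gives $\mathbb E[h+A^\circ_{v+1}\mid\mathcal F_v]\le C(1+|e_v|)$. Given $\mathcal F_{v-1}$, this case has probability at most $\min(1,M|e_v|)$. Its expected contribution is thus at most $C|e_v|$. Iterating from $v=s$ to $v=n$ proves the claim. ∎

### 2.3 Dependence on the horizon

The next lemma is the basis of the running time bound. It matters that the decay rate is constant per order. A constant rate per lead time would only give a quasi-polynomial algorithm.

**Lemma 7 (Horizon decay).** *Let $G\in\mathcal N$, and let $x$ be a cautious state with leftover stock $I$. For $H\geq 1$ and $n'\ge n=t+L+H-1$,*
$$\big(\pi_t^{G,n}(x)-\pi_t^{G,n'}(x)\big)^2\le Ce^{\nu I-cH}.$$

*Proof.* Shift time so that $t=1$. Let $q$ and $q'$ be the optimal policies for last periods $n$ and $n'$, and start $W$ at $W_0=I$. For a small constant $\eta\in(0,1]$ to be chosen, put
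$$w_s=e^{-\eta R(0,s-L-1]},\qquad X_s=\mathbb E[w_s\Delta_s^2],\qquad L+1\le s\le n .$$
The weight of an order decreases only with resets that occurred before it was placed, so $w_s$ is $\mathcal H_s$-measurable. Our goal is to bound $X_{L+1}$.

*Step 1: a weighted inequality.* Adding (2) to its counterpart with the systems exchanged gives
$$h\psi_s-\alpha_s\Delta_s\le\alpha_s\delta_{s-1}-\alpha_{s+1}\delta_s .$$
Lemma 1 for $q'$ gives $g'_s\Delta_s\le0$, and hence $\mathbb E[w_sg_s\Delta_s]\le-\mathbb E[w_s\alpha_s\Delta_s]$.

Let $r_s$ be the indicator that period $s-L$ is a reset. Then $w_s-w_{s+1}\le\eta w_sr_s$. Multiply the last display by $w_s$, sum by parts using $\delta_L=0$, and apply Lemma 2. This gives
$$c\sum_sX_s\le\eta\sum_{s<n}\mathbb E\big[w_sr_s|\delta_s||\alpha_{s+1}|\big]+\mathbb E\big[w_n|\delta_n||\alpha_{n+1}|\big].$$
By Lemma 6,
$$c\sum_sX_s\le C\eta\,\Sigma_1+\Sigma_2, \tag{8}$$
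where
$$\Sigma_1=\sum_{s<v\le n}\mathbb E\big[w_sr_s|\delta_s|N_{s+1,v}|e_v|\big],\qquad \Sigma_2=\sum_{s\le n}\mathbb E\big[w_sN_{s+1,n+1}|\delta_s||\alpha_{n+1}|\big].$$

*Step 2: the term $\Sigma_1$.* We have $|\delta_v|\le|e_v|\le|\delta_{v-1}|+|\Delta_v|$, and $\delta_v=0$ at resets. Therefore
$$|\delta_s|N_{s+1,v}\le\sum_{u\le s}|\Delta_u|N_{u,v},\qquad |e_v|\le\sum_{u'\le v}|\Delta_{u'}|N_{u',v}.$$
We claim that, for $u\le s<v$,
$$\mathbb E[w_sr_s\Delta_u^2N_{u,v}]\le Ce^{-c_1(v-u)}X_u, \tag{9}$$
with $C$ and $c_1$ independent of $\eta$. If $u\le s-L$, then $r_sN_{u,v}=0$. Otherwise use $w_s\le w_u$ and condition on $\mathcal F_{s-L}$. The variable $w_u\Delta_u^2r_s$ is known at that time, and $r_s=1$ implies $W_{s-L}=0$. So (6) gives (9).

For $u\le s<u'\le v$ we use instead $w_s\le e^{\eta(v-u)}w_{u'}$, which gives
$$\mathbb E[w_sr_s\Delta_{u'}^2N_{u',v}]\le e^{\eta(v-u)}X_{u'}.$$
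Suppose $\eta\le c_1/2$. Whether $u'\le s$ or $u'>s$, the Cauchy–Schwarz inequality now yields
$$\mathbb E\big[w_sr_s|\Delta_u|N_{u,v}|\Delta_{u'}|N_{u',v}\big]\le Ce^{-c_1(2v-u-u')/8}\sqrt{X_uX_{u'}} .$$
For given $u$ and $v$ there are at most $v-u$ values of $s$. By Young's convolution inequality,
$$\Sigma_1\le C\sum_v\Big(\sum_{u\le v}e^{-c_1(v-u)/16}\sqrt{X_u}\Big)^2\le C\sum_uX_u .$$
No constant so far depends on $\eta$. We fix $\eta$ small enough that (8) gives $\sum_sX_s\le C\Sigma_2$.

*Step 3: the term $\Sigma_2$.* One of $s-L-1$ and $n-s$ is at least $(H-1)/2$. Lemma 5(3) and (6) therefore give
$$\mathbb E[(w_sN_{s+1,n+1})^2]\le Ce^{\nu I-cH}.$$
Also $|\delta_s|\le bH$, and $\mathbb E\alpha_{n+1}^2\le C(1+I)^2$ by (7). Cauchy–Schwarz gives
$$\Sigma_2\le CH^2(1+I)e^{(\nu I-cH)/2},$$
which proves the lemma. ∎

### 2.4 Dependence on the demand distribution

For two laws define
$$d_{G,G'}(y)=\sup_{z\le y}|G(z)-G'(z)|.$$
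For an integer $\Lambda\ge1$, let $\mathcal W_t$ be the set of periods $u\in[t,n]$ such that $u<t+\Lambda$ or $t+L-\Lambda\le u<t+L+\Lambda$. It has at most $3\Lambda$ elements.

**Lemma 8 (Model error).** *Let $G,G'\in\mathcal N$ and $t+L\le n\le T$. Let $q$ be a cautious system with last period $n$ and demand law $G'$, and put $\pi=\pi^{G,n}$. Then*
$$\begin{aligned}\big(g_{t+L}-\gamma_t^{G,n}(x_t)\big)^2\le{}& C\,\mathbb E\Big[\Lambda^3\sum_{u=t}^{t+\Lambda-1}\big(q_{u+L}-\pi_u(x_u)\big)^2+\Lambda^5\sum_{u\in\mathcal W_t}d_{G,G'}(y_u)^2\ \Big|\ \mathcal F_{t-1}\Big]\\&+CT^3e^{\nu I_{t-1}-c\Lambda}.\end{aligned}$$

*Proof.* Condition on $\mathcal F_{t-1}$. Put $s=t+L$ and $\xi=e^{\nu I_{t-1}-c\Lambda}$. Note that $0\le A_s\le CT$.

Modify $q$ so that it follows $\pi$ from period $t+\Lambda$ on. This changes no delivery before period $s+\Lambda$, so it does not change the right side of the claim. It changes $A_s$ only if there is no stockout in $[s,s+\Lambda)$. By (6), it changes $\mathbb EA_s$ by at most $CT\xi$. We work with the modified policy.

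Let $\Phi_u$ be the expected value of $A_s$ when we keep the actual history before period $u$ and continue with policy $\pi$ and law $G$. Then $\Phi_t=p+\gamma_t^{G,n}(x_t)$ and $\Phi_{n+1}=A_s$.

Given the history before $u$, let $\varphi(a,z)$ be the value of $\Phi_{u+1}$ when the order placed in period $u$ is $a$ and the demand is $z$. Then
$$\mathbb E[\Phi_{u+1}-\Phi_u\mid\mathcal F_{u-1}]=\int\varphi(q_{u+L},z)\,dG'(z)-\int\varphi(\pi_u(x_u),z)\,dG(z). \tag{10}$$
To compare two continuations, we give them common demands and start $W$ in period $u$ at level $y_u$. There are three cases.

*Case 1: $u\ge s+\Lambda$.* The value of $A_s$ is already determined unless there was no stockout in $[s,s+\Lambda)$. So (10) has expected absolute value at most $CT\xi$.

*Case 2: $t+\Lambda\le u<s-\Lambda$.* All deliveries before $s+\Lambda$ are already fixed. Two continuations give the same $A_s$ if there is a reset in $(u,s)$ and another in $[s,s+\Lambda)$. By (6), the absolute value of (10) is at most $CTe^{\nu y_u-c\Lambda}$. By (7), this has expectation at most $CT\xi$.

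*Case 3: $u\in\mathcal W_t$.* By (7), the event $y_u>\Lambda$ contributes at most $CT\xi$. Suppose then that $y_u\le\Lambda$, and put $s'=\max(s,u+1)$.

Take two continuations whose cautious orders, and whose demands, differ by at most $\theta$ in period $u$. They have the same last period, so $\alpha_{n+1}=0$. Lemmas 4 and 6 and inequality (6) give
$$\mathbb E|\alpha_{s'}|\le C\theta\sum_{v\ge s'}\mathbb EN_{s',v}\le C\theta(1+y_u)\le C\Lambda\theta .$$
If $u\ge s$, then $A_s$ is either already determined or equal to $h(u-s)+\chi_u(h+A_{u+1})$. We conclude the following, for every $u$ in this case.

- Replacing $q_{u+L}$ by $\pi_u(x_u)$ changes $\varphi$ by at most $C\Lambda|q_{u+L}-\pi_u(x_u)|$.
- The function $\varphi(\pi_u(x_u),\cdot)$ is $C\Lambda$-Lipschitz on $[0,y_u]$ and constant on $(y_u,\infty)$. Its jump at $y_u$ is at most $C$, by (7).

Integration by parts bounds the absolute value of (10) by
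$$C\Lambda|q_{u+L}-\pi_u(x_u)|+C\Lambda^2d_{G,G'}(y_u).$$

Summing over $u$ gives $|g_s-\gamma_t^{G,n}(x_t)|\le Z+CT^2\xi$, where $Z$ is the expectation of the last display summed over $\mathcal W_t$. The left side is also at most $CT$, so its square is at most $2Z^2+CT^3\xi$. Applying Cauchy–Schwarz to $Z$ finishes the proof. ∎

**Corollary 9.** *For $G,G'\in\mathcal N$ and a cautious state $x$ with leftover stock $I$,*
$$\big(\pi_t^G(x)-\pi_t^{G'}(x)\big)^2\le C\Lambda^7\|G-G'\|_\infty^2+CT^4e^{\nu I-c\Lambda}.$$

*Proof.* By Lemma 7 we may replace the last period $T$ by $n=\min(T,t+L+\Lambda-1)$ in both policies. Apply Lemma 3 under the law $G'$, with $q'=\pi^{G,n}$ and $\tilde g_{u+L}=\gamma_u^{G,n}(x'_u)$. There are at most $\min(\Lambda,T)$ orders. By Lemma 8 and (7), each contributes at most $C\Lambda^6\|G-G'\|_\infty^2+CT^3e^{\nu I-c\Lambda}$. ∎

## 3. Algorithm design

**Challenges and main ideas.** The algorithm estimates the demand distribution and orders as if the estimate were correct. Three things are needed for this to work.

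First, the estimate must be accurate up to the stock levels that the algorithm holds, although these levels depend on the estimate. We estimate the probabilities of intervals at all scales, so that a small rise in stock exposes only a small error.

Second, the estimate must move slowly, because today's marginal cost depends on tomorrow's orders. We use the lower envelope of a shrinking confidence set. It moves in one direction only, so its total movement is bounded.

Third, the order must be computed without enumerating states. Lemma 7 reduces the horizon to $O(\log T)$ orders, and the following lemma handles such horizons. It is proved in Appendix B.

**Lemma 10 (Planner).** *Let $G\in\mathcal D$ be given by a sampler, and let $x$ be a state. For $H\geq1$ and $\varepsilon\in(0,1)$, a randomized procedure returns $\hat a\in[0,b]$ with*
$$\mathbb E\big(\hat a-\pi_t^{G,\,t+L+H-1}(x)\big)^2\le\varepsilon$$
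*in time $C^H\,\mathrm{poly}(L,\|x\|_1,1/\varepsilon)$.*

**Algorithm description.** Put $\Lambda=\lceil C_0\log T\rceil$, where $C_0$ is a sufficiently large constant. The constants in the preceding lemmas do not depend on $C_0$.

*Grid.* For $1\le j\le\Lambda$, the grid points of level $j$ are $-\log(1-i2^{-j})$ for $0\le i<2^j$. All of them are smaller than $\Lambda$. A *cell* of level $j$ is an interval $(z,z']$ between consecutive points of that level. Every law in $\mathcal D$ gives mass at most $M2^{-j}$ to such a cell, and also to the half-line beyond the last point.

*Confidence set.* Let $k_t(z)$ be the number of periods $u<t$ with $y_u>z$. When $y_u>z'$, sales reveal whether $D_u\in(z,z']$. Let $\hat p$ be the frequency of this event among the $k=k_t(z')$ such periods. If $kM2^{-j}\ge\Lambda$, we impose the constraint
$$|G(z')-G(z)-\hat p|\le3\sqrt{M\Lambda2^{-j}/k}. \tag{11}$$
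Let $\mathcal C_t$ be the set of $G\in\mathcal D$ that satisfy all constraints imposed up to period $t$.

*Estimate.* When $\mathcal C_t$ is nonempty, define
$$G_t(z)=\inf_{G\in\mathcal C_t}G(z).$$
Apart from $G(0)=0$ and $G(\infty)=1$, membership in $\mathcal C_t$ consists of upper and lower bounds on differences $G(z')-G(z)$, with $0\le z<z'\le\infty$. Such bounds are preserved by pointwise infima. Hence $G_t\in\mathcal C_t$. Since the sets shrink, $G_t\le G_{t+1}$.

> **Algorithm 1.**
>
> **Phase 1.** Order $\Lambda$ units once every $\lceil3M(\Lambda+1)\rceil$ periods, $\Lambda^9$ times in all, and order nothing otherwise. Then wait until the system is empty. Let $\tau$ be the first subsequent period that starts in the empty state.
>
> **Phase 2.** For $t=\tau,\dots,T-L$:
>
> 1. Compute $G_t$. If $\mathcal C_t$ is empty, order nothing and go to the next period.
> 2. Run the planner on $G_t$ and $x_t$, with $H=\min(\Lambda,T-L-t+1)$ and $\varepsilon=e^{-\Lambda}$. Call its output $\hat a_t$.
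> 3. Order $q_{t+L}=(\hat a_t-1/T)^+$.
>
> Stop at period $T$, in whichever phase it falls.

*Running time.* The grid values of $G_t$ are the least solution of a system of difference constraints in $2^\Lambda$ variables. A shortest-path computation finds them. Between grid points, $G_t$ is the larger of two explicit functions: the continuation from the left with the smallest allowed density, and the continuation from the right with the largest. It can therefore be sampled by inversion. Since $2^\Lambda$, $C^\Lambda$ and $\|x_t\|_1\le bT$ are polynomial in $T$, the total time is $T^C$.

## 4. Regret analysis: Proof of Theorem 1

Call a term *negligible* if it is at most $C(T\Lambda)^{10}e^{-c\Lambda}$. We take $C_0$ large enough that such terms are $O(1)$.

**Phase 1.** The density bound gives $\mathbb Ee^{-3MD}\le1/3$. Let $Z$ be $\Lambda$ minus the total demand between two consecutive deliveries. Then $\mathbb Ee^{3MZ}\le1/2$. The stock just before deliveries follows the recursion $I\mapsto(I+Z)^+$, so by induction $\mathbb Ee^{3MI}\le2$ at those times.

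The deliveries span $O(\Lambda^{10})$ periods, each with expected stock $O(\Lambda)$. Depleting a stock of size $y$ takes at most $C(1+y)$ periods in expectation, so the final wait costs $O(\Lambda^2)$. Each period has expected lost-sales cost at most $pM$, including the first $L$. The expected cost before $\tau$ is therefore at most
$$C(L+\Lambda^{11}). \tag{12}$$

**Estimation error.** Whether $y_u>z'$ is determined before $D_u$ is drawn. Hence the successive observations of a fixed cell are i.i.d. Bernoulli variables with mean at most $M2^{-j}$. By Bernstein's inequality, $F$ violates (11) for a given cell and a given $k$ with probability at most $2e^{-\Lambda}$. A union bound shows that $F\in\mathcal C_t$ for all $t\le T$, except with probability $4T(2/e)^\Lambda$.

Suppose that $t\ge\tau$ and $F\in\mathcal C_t$. The masses that $G_t$ and $F$ give to a cell $(z,z']$ of level $j$ then differ by at most
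$$6\sqrt{M\Lambda2^{-j}/k_t(z')}.$$
This follows from (11) if that constraint is imposed, and from the bound $M2^{-j}$ otherwise.

For $y>0$, let $z_j(y)$ be the largest grid point of level $j$ strictly below $y$. For $0<z\le y$, the interval $(0,z]$ is a union of at most one cell from each level and a remainder of mass at most $M2^{-\Lambda}$. The cell of level $j$ ends at or before $z_j(y)$. Therefore
$$d_{G_t,F}(y)\le M2^{-\Lambda}+6\sum_{j=1}^\Lambda\sqrt{\frac{M\Lambda2^{-j}}{k_t(z_j(y))}}. \tag{13}$$
After Phase 1 every count is at least $\Lambda^9$, so $\|G_t-F\|_\infty\le C\Lambda^{-4}$. Also $|G_t(z)-F(z)|\le Me^{-z}$. Integrating gives
$$0\le\mu_{G_t}-\mu_F\le C\Lambda^{-3}. \tag{14}$$
For large $C_0$ this implies $G_t\in\mathcal N$.

**An ideal run.** For the analysis, modify Phase 2 in two ways.

- From the first time that $F\notin\mathcal C_t$, set $G_t=F$.
- If $|\hat a_t-\pi_t^{G_t}(x_t)|>1/T$, order $\pi_t^{G_t}(x_t)$.

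The result is a nonanticipating policy. It always satisfies (13), (14) and $G_t\le G_{t+1}\le F$. Its orders satisfy
$$\pi_t^{G_t}(x_t)-2/T\le q_{t+L}\le\pi_t^{G_t}(x_t). \tag{15}$$
It is therefore cautious, and (7) gives $\mathbb Ee^{\nu I_t}\le C$ throughout Phase 2.

Lemmas 7 and 10 give $\mathbb E(\hat a_t-\pi_t^{G_t}(x_t))^2\le Ce^{-c\Lambda}$. So the real and ideal runs differ with probability at most $CT^3e^{-c\Lambda}$. Their costs never differ by more than $CT^2$, since all Phase 2 orders are at most $b$. The difference in expected cost is negligible, and it suffices to study the ideal run.

**Applying the verification lemma.** The optimal cost of periods $\tau,\dots,T$ from the empty state is at most $\mathrm{OPT}_T$. Condition on $\mathcal F_{\tau-1}$ and apply Lemma 3 to that problem, with
$$\tilde g_{t+L}=\gamma_t^{G_t}(x_t).$$
By Lemma 1 and (15), $\tilde g_{t+L}\ge0$ and $\tilde g_{t+L}q_{t+L}=0$. The estimate $G_t$ is $\mathcal F_{t-1}$-measurable, so Lemma 8 applies with $G=G_t$ and $G'=F$.

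Up to negligible terms, the excess cost of Phase 2 is thus at most $C\,\mathbb E[B_1+B_2]$, where
$$B_1=\Lambda^3\sum_t\sum_{u=t}^{t+\Lambda-1}\big(q_{u+L}-\pi_u^{G_t}(x_u)\big)^2,\qquad B_2=\Lambda^5\sum_t\sum_{u\in\mathcal W_t}d_{G_t,F}(y_u)^2 .$$
Here $t$ ranges over $\tau\le t\le T-L$, and terms of $B_1$ with $u>T-L$ vanish.

**Movement of the estimate.** For $u\ge t$, the function $G_u-G_t$ is nonnegative and $M$-Lipschitz. Hence
$$\|G_u-G_t\|_\infty^2\le2M\int_0^\infty(G_u-G_t)=2M(\mu_{G_t}-\mu_{G_u}).$$
For each fixed value of $u-t$, the right side telescopes in $t$. By (14),
$$\sum_t\sum_{u=t}^{t+\Lambda-1}\|G_u-G_t\|_\infty^2\le C\Lambda^2\cdot\Lambda^{-3}.$$
Together with (15) and Corollary 9, this gives
$$\mathbb EB_1\le C\Lambda^{9}. \tag{16}$$

**Error at the stock levels held.** Each period $u$ lies in at most $3\Lambda$ of the sets $\mathcal W_t$. All of these have $t\ge t(u):=\max(\tau,u-L-\Lambda)$. Since $d_{G_t,F}$ is nonincreasing in $t$,
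$$B_2\le3\Lambda^6\sum_ud_{G_{t(u)},F}(y_u)^2 .$$
Periods with $y_u=0$ contribute nothing.

Fix a level $j$ and one of its $2^j$ grid points $z$. Let $u_1<u_2<\cdots$ be the periods of Phase 2 with $z_j(y_u)=z$. Each has $y_u>z$, and so adds one to the count at $z$. Thus
$$k_{t(u_i)}(z)\ge\Lambda^9+(i-1-L-\Lambda)^+,\qquad \sum_i\frac1{k_{t(u_i)}(z)}\le C(\Lambda+L\Lambda^{-9}).$$
Square (13), apply Cauchy–Schwarz over the levels, and sum over the grid points. This gives
$$\sum_ud_{G_{t(u)},F}(y_u)^2\le C+C\Lambda^2\sum_{j=1}^\Lambda2^{-j}\cdot2^j\,(\Lambda+L\Lambda^{-9})\le C(\Lambda^4+L\Lambda^{-6}).$$
Consequently,
$$B_2\le C(\Lambda^{10}+L). \tag{17}$$

Adding (12), (16) and (17) gives $\mathrm{Regret}(T)\le C(L+\Lambda^{11})$. Since $\Lambda=O(\log T)$, Theorem 1 follows. ∎

## 5. Conclusions

For regular demand, neither censoring nor the dimension of the pipeline prevents fast and efficient learning of the optimal lost-sales policy. On any class $\mathcal D$ that contains the exponential distributions of Theorem 2, and for $T\ge2L$, the minimax regret lies between $c(L+\log T)$ and $C(L+\log^{11}T)$. The upper bound is attained in polynomial time.

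Three questions remain. We have not determined the exact power of the logarithm. Our curvature argument does not cover densities that vanish at zero or have short support. Finally, the running time is polynomial only for fixed cost rates and density bounds, and we do not know whether it can also be made polynomial in $p/h$.

## Appendix A. Proof details for Lemma 5

Laws in $\mathcal D$ have variance at least $1/(12M^2)$ and uniformly bounded third moments. By the invariance principle for triangular arrays, we can choose an integer $K\ge2M$ with the following property. For every $G\in\mathcal D$, a random walk with steps $D-\mu_G$, where $D\sim G$, stays above $-b-1$ for $K-1$ steps with probability less than $\beta/4$. Put
$$\varepsilon_0=\frac1{4K},\qquad r=\mu_F-\frac3{4K}\in[0,b],\qquad B=(K+1)b,$$
and define $W_t=(W_{t-1}+r-D_t)^+$ for $t>t_0$.

### A.1 Bounding the stock

We show that every cautious system with $I_{t_0}\le W_{t_0}$ satisfies $I_t\le W_t+B$.

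*Suppose $L<K$.* Let $P$ be the stock plus all outstanding orders, just after a positive cautious order is placed in period $t$. Then $y_{t+L}\ge P-\sum_{u=t}^{t+L-1}D_u$. Definition 3 and Markov's inequality give $P\le b+4KM/\beta\le B$. This total does not increase when no order is placed, and it is initially zero. So $I_t\le B$ always.

*Suppose $L\ge K$.* We claim that for every $s$ there is $1\le j\le K$ with
$$q_{s-j+1}+\dots+q_s\le jr. \tag{18}$$
If $q_s=0$, take $j=1$. Otherwise let $G\in\mathcal N$ be the law in Definition 3, and note that $r\ge\mu_G-1/K$. For each $j\le K$,
$$y_s\ge\sum_{u=s-j+1}^sq_u-\sum_{u=s-j+1}^{s-1}D_u .$$
These orders are known when $q_s$ is placed, and these demands are still to come. If (18) fails for every $j\le K$, then $y_s\le b$ implies
$$\sum_{u=s-j+1}^{s-1}(D_u-\mu_G)>-b-1\qquad\text{for all } j\le K .$$
This has probability less than $\beta/4$ under $G$, contradicting Definition 3.

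Cover any interval $(s,t]$ from the right by blocks that satisfy (18). The last block extends fewer than $K$ periods past the left end, so
$$\sum_{u=s+1}^tq_u\le r(t-s)+B .$$
The stock satisfies
$$I_t=\max\Big\{I_{t_0}+\sum_{u=t_0+1}^t(q_u-D_u),\ \max_{t_0<s\le t}\sum_{u=s+1}^t(q_u-D_u)\Big\}.$$
The same formula holds for $W_t$, with $W_{t_0}$ and $r$ in place of $I_{t_0}$ and $q_u$. Comparing the two gives $I_t\le W_t+B$.

### A.2 Constructing the resets

Under every law in $\mathcal N$, the variable $r-D$ has mean at most $-1/(2K)$. It is at most $b$ and has bounded second moment. Using $e^z\le1+z+z^2$ for $z\le1$, we find constants $\nu>0$ and $\rho<1$ with $\mathbb Ee^{\nu(r-D)}\le\rho$.

Put $\kappa=1/(1-\rho)$. Iterating $\mathbb E[e^{\nu W_{t+1}}\mid\mathcal F_t]\le1+\rho e^{\nu W_t}$ gives
$$\mathbb E[e^{\nu W_s}\mid\mathcal F_t]\le\rho^{s-t}e^{\nu W_t}+\kappa. \tag{19}$$
This proves part 2.

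Choose $w_0$ with $\kappa\le\frac{1-\rho}2e^{\nu w_0}$, and an integer $k_0\ge1+(B+w_0)/b$. Call $t\ge t_0+k_0$ a reset if $W_{t-k_0}\le w_0$ and the demands in the $k_0$ periods ending at $t$ all exceed $2b$.

In each of those periods, both $W$ and the stock of any cautious system fall by at least $b$ or reach zero. Hence $I_{t-1}=0$, $y_t\le b<D_t$, and $W_t=0$. This proves part 1.

Each demand exceeds $2b$ with probability at least $mb$. Put
$$\zeta=(1-e^{-\eta})(mb)^{k_0},\qquad \Gamma=2\kappa/\zeta,\qquad U_t=\Gamma+e^{\nu W_t}.$$
By (19),
$$\mathbb E\big[e^{-\eta R(s,s+k_0]}U_{s+k_0}\mid\mathcal F_s\big]\le\Gamma\big(1-\zeta\mathbf 1\{W_s\le w_0\}\big)+\rho e^{\nu W_s}+\kappa .$$
If $W_s\le w_0$, the right side is at most $(1-\zeta/2)\Gamma+\rho e^{\nu W_s}$. Otherwise it is at most $\Gamma+\frac{1+\rho}2e^{\nu W_s}$. Since $e^{\nu W_s}\ge1$, both are at most $\theta U_s$ for a constant $\theta<1$ that depends on $\eta$. Iterating over consecutive blocks of length $k_0$, and then applying (19), proves part 3. ∎

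## Appendix B. Proof details for Lemma 10

Say that a number has *price* $P$ if, for every $\varepsilon\in(0,1]$, it can be estimated with root-mean-square error at most $\varepsilon$ in at most $P\varepsilon^{-3}$ operations. Separate calls use independent randomness. We show that minimization and expectation each multiply the price by a constant.

### B.1 Minimization

**Lemma 11.** *Let $f:[0,b]\to[0,1]$ be convex and continuous, with minimum $f^*$, and let each value $f(a)$ have price $P\geq1$. In $CP\varepsilon^{-3}$ operations one can find $\hat a$ with $\mathbb E(f(\hat a)-f^*)^2\le\varepsilon^2$. Consequently $f^*$ has price $CP$.*

*Proof.* Let $S(\theta)=\{a:f(a)\le f^*+\theta\}$. By convexity, the lengths of these intervals satisfy $|S(\lambda\theta)|\le\lambda|S(\theta)|$ for $\lambda\ge1$.

Start with the working interval $[0,b]$, and run stages $j=1,\dots,k$ with tolerance $\theta=2^{-j}$. In each round of a stage, estimate $f$ at the quartile points $a_1<a_2<a_3$ of the working interval.

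- If the estimate at $a_1$ exceeds that at $a_2$ by at least $3\theta$, delete the left quarter.
- Otherwise, if the same holds for $a_3$, delete the right quarter.
- Otherwise, end the stage.

A stage also ends after 15 rounds. Its *candidate* is the last point $a_2$ examined.

Suppose first that all estimates so far were within their tolerances. Then deletions preserve $S(\theta)$. In a round without deletion, $f(a_1)$ and $f(a_3)$ are at most $f(a_2)+5\theta$. Convexity then gives $f(a_2)\le f^*+10\theta$, and so $[a_1,a_3]\subset S(15\theta)$.

At that point the working interval has length at most $60|S(\theta/2)|$. Since $(4/3)^{15}>60$, the next stage makes at most 14 deletions. The same is true of the first stage, since $b\le2|S(1/2)|$. Thus every such stage ends with a round without deletion, and its candidate has excess value at most $10\theta$.

Take each estimate in stage $j$ to be the median of $C(k-j+1)$ estimates of root-mean-square error $\theta/2$. By the Chebyshev and Hoeffding inequalities, some estimate in stage $j$ misses its tolerance with probability at most $8^{-(k-j)}$. Let $j^*$ be the number of stages before the first such failure, with $j^*=k$ if there is none. Then
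$$\mathbb E4^{-j^*}\le4^{-k}+\sum_{j=1}^k4^{-(j-1)}8^{-(k-j)}\le9\cdot4^{-k}.$$

To choose among the candidates, start with an arbitrary incumbent. For $j=1,\dots,k$, estimate $f$ afresh at the incumbent and at candidate $j$, each with root-mean-square error $2^{-j}$. Keep the point with the smaller estimate. Its excess is at most the smaller of the two excesses plus the two absolute errors.

Conditional on the stages, the final excess therefore has $L^2$ norm at most $10\cdot2^{-j^*}+2\sum_{j\ge j^*}2^{-j}\le14\cdot2^{-j^*}$. Its unconditional $L^2$ norm is at most $42\cdot2^{-k}$. The total work is
$$\sum_jC(k-j+1)P8^j\le CP8^k .$$
Choose $k$ with $2^{-k}$ of order $\varepsilon$. One further estimate at $\hat a$ gives the claim about $f^*$. ∎

### B.2 Expectation

**Lemma 12.** *Suppose $\omega$ can be sampled in $P$ operations, and $Y(\omega)\in[0,1]$ has price $P$ for every $\omega$. Then $\mathbb EY$ has price $CP$.*

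*Proof.* Put $Y_0=0$, and for $j\ge1$ let $Y_j$ estimate $Y(\omega)$ with root-mean-square error $2^{-j}$. When both estimates use the same $\omega$, we have $\mathbb E(Y_j-Y_{j-1})^2\le9\cdot4^{-j}$.

For $j=1,\dots,k$, average $6^{k-j}$ independent copies of $Y_j-Y_{j-1}$, and add the averages. The bias is at most $2^{-k}$. The variance is at most
$$\sum_j9\cdot4^{-j}6^{j-k}\le27\cdot4^{-k}.$$
The work is at most $\sum_jCP6^{k-j}8^j\le CP8^k$. ∎

### B.3 The planner

Charge the order placed in period $u$ with the conditional expectation of
$$hI_{u+L}-p\min(y_{u+L},D_{u+L}).$$
This is the cost of period $u+L$ minus $pD_{u+L}$, the shift used in [2]. It depends only on the current state and order, and it can be sampled without bias in $O(L)$ operations.

We obtain an equivalent dynamic program with $H$ stages and actions in $[0,b]$. All stock levels are at most $\|x\|_1+bH$. After adding a constant and dividing by $H(h+p)(\|x\|_1+bH)$, the sampled stage costs $\hat c$ lie in $[0,1/H]$. The Bellman equations are
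$$V_0=0,\qquad \mathcal Q_i(x,a)=\mathbb E[\hat c+V_{i-1}(x^+)],\qquad V_i(x)=\min_a\mathcal Q_i(x,a),$$
where $x^+$ is the next state.

The cost (1) is convex and Lipschitz in the orders, and the set of policies is convex. Hence $\mathcal Q_i(x,\cdot)$ is convex and continuous. Applying Lemmas 12 and 11 alternately shows that $\mathcal Q_i(x,a)$ and $V_i(x)$ have price $C^iL$.

At the top level, Lemma 11 gives an order whose expected excess cost, in the original units, is at most $c\varepsilon$. This takes time $C^H\mathrm{poly}(L,\|x\|_1,1/\varepsilon)$. Apply (5) to the policy that places this order and then acts optimally. It gives the required bound on the squared error. ∎

## Appendix C. Proof details for Theorems 2 and 3

### C.1 Proof of Theorem 2

The exponential laws with means $\theta\in[1/2,1]$ lie in $\mathcal D(e^{-6b},2)$. Write $\pi^\theta$ for the optimal policy and $q^\theta$ for its orders from the empty state. Let $R$ be the supremum over $\theta$ of the regret of the given algorithm, and suppose it is finite. Let $x_t$ be the algorithm's state, and let $a_t$ be the minimum of $b$ and the order it places in period $t$. Sums run over $1\le t\le T-L$.

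Regret is the sum of the expected Bellman gaps of the individual orders. Applying (5) to each gap, and also to the whole policy, gives
$$\sum_t\mathbb E_\theta\big(a_t-\pi_t^\theta(x_t)\big)^2\le CR,\qquad \sum_t\mathbb E_\theta\big(a_t-q^\theta_{t+L}\big)^2\le CR. \tag{20}$$
Denote the terms of the first sum by $\ell_t(\theta)$.

*Optimal orders are not small.* For the optimal policy and $s>L$, Lemma 1 and (7) give
$$p\le\mathbb EA_s\le C\,\mathbb P(\chi_s=1)^{1/2}.$$
Since the density is bounded, expected sales in period $s$ are at least $\mathbb E[D_s\chi_s]\ge c$. Cumulative deliveries are at least cumulative sales. By Cauchy–Schwarz, for every $k\le T-L$,
$$\sum_{t\le k}\mathbb E_\theta(q^\theta_{t+L})^2\ge ck. \tag{21}$$

*Nearby means require different orders.* By scaling and uniqueness, $\pi_t^\theta(x)=\theta\pi_t^1(x/\theta)$. Lemma 4(1) then gives $\pi_t^{\theta+\sigma}(x)\ge(1+\sigma)\pi_t^\theta(x)$ for $\sigma\ge0$ with $\theta+\sigma\le1$. Considering separately the cases $\pi_t^\theta(x)\ge a/2$ and $\pi_t^\theta(x)<a/2$, we get, for all $a\ge0$,
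$$\big(a-\pi_t^\theta(x)\big)^2+\big(a-\pi_t^{\theta+\sigma}(x)\big)^2\ge\sigma^2a^2/8. \tag{22}$$

*Nearby means cannot be distinguished.* There is no stock in the first $L$ periods. So $(x_t,a_t)$ depends only on the internal randomness and on $D_{L+1},\dots,D_{t-1}$. Put
$$\sigma_t=\frac{c_0}{\sqrt{\max(1,t-L)}},\qquad 0<c_0\le\tfrac14,$$
and let $\theta\in[1/2,3/4]$. One demand contributes at most $C\sigma_t^2$ to the relative entropy between the parameters $\theta$ and $\theta+\sigma_t$. By Pinsker's inequality, the two laws of $(x_t,a_t)$ have total variation distance at most $Cc_0$. Integrating (22) against their common part gives
$$\ell_t(\theta)+\ell_t(\theta+\sigma_t)\ge\frac{\sigma_t^2}8\big(\mathbb E_\theta a_t^2-Cc_0\big). \tag{23}$$

The weights $\sigma_t^2$ are nonincreasing. Summation by parts in (21), together with the second inequality in (20), gives
$$\sum_t\sigma_t^2\,\mathbb E_\theta a_t^2\ge c\sum_t\sigma_t^2-CR .$$
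Sum (23) over $t$, integrate over $\theta\in[1/2,3/4]$, and use the first inequality in (20). We obtain $CR\ge(c-Cc_0)\sum_t\sigma_t^2$, with constants independent of $c_0$. Fixing $c_0$ small gives
$$R\ge c\big(L+\log(T-2L+1)\big).$$
Since $T\le2L(T-2L+1)$, this is at least $c(L+\log T)$. ∎

### C.2 Proof of Remark 1

Take any policy and any starting state. Let a second system start empty and copy its orders for $T$ periods, with the same demands. The copy pays at most $pML$ in expectation during the first $L$ periods.

For $t\ge L$, the difference between the stock of the original and the stock of the copy is nonnegative and nonincreasing. Its decrease in period $t>L$ is at most $D_t$ and equals the extra sales lost by the copy. The copy has saved holding costs on those units in periods $L+1,\dots,t-1$. Its extra cost after period $L$ is therefore at most
$$\sum_{t>L}\big(p-h(t-L-1)\big)^+D_t,$$
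which has expectation at most $C$.

Thus every block of $T$ periods, under any policy, has expected cost at least $\mathrm{OPT}_T-CL$. Averaging over consecutive blocks gives $T\lambda^*\ge\mathrm{OPT}_T-CL$. ∎

### C.3 Proof of Theorem 3

Run Phase 2 from period 1 with $G_t=F$ and $\Lambda=\lceil C_0\log(T/\varepsilon)\rceil$. Use the margin $\sigma=\varepsilon/T^2$ in place of $1/T$. As in Section 4, the run agrees with an ideal cautious run except with probability $CT\sigma^{-2}e^{-c\Lambda}$. For large $C_0$ this is at most $\sigma$.

Each ideal order is within $2\sigma$ of the optimal order in the current state. The cost is $CT$-Lipschitz in each order, so each Bellman gap is at most $CT\sigma$. The total excess cost, including the exceptional event, is at most $CT^2\sigma=C\varepsilon$. Lemma 10 gives the running time. Rescaling $\varepsilon$ proves the first claim.

For the second claim, repeat this policy in blocks of length $T=\lceil L/\varepsilon\rceil$, and wait after each block until the system is empty. By (7) and the bound on the exceptional event, $\mathbb EI_T^2\le C$. So each wait has expected cost at most $C$. By the renewal-reward theorem and Remark 1, the long-run average cost is at most
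$$\frac{\mathrm{OPT}_T+C}{T}\le\lambda^*+C\varepsilon .$$
Finally, the density bound gives $\mathbb E|D-y|\ge1/(4M)$ for every $y$. Hence $\lambda^*\ge\min(h,p)/(4M)$, and rescaling $\varepsilon$ gives the relative guarantee. ∎
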